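# Collapse of the multi-swing critical clearing time under small transfer conductances in weakly coupled, lightly loaded power systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods for transient stability are rigorous for lossless networks, and are commonly expected to remain valid when the transfer conductances are small. We prove that this expectation can fail in the classical model with little or no damping. We consider $n\ge2$ machines tied to an infinite bus and coupled to one another through a connected graph. A state is called unstable if some angle difference eventually exceeds a fixed threshold between $180^\circ$ and $360^\circ$. Let $\eta>0$, and suppose that the loading, the coupling, the ratio of conductance to coupling and the ratio of damping to conductance are small enough. Then any non-zero transfer conductance between machines places unstable states within $\eta$ of every point of the potential well, so no Lyapunov function can certify a ball of radius $\eta$ there. For two such machines with different fault-on accelerations, feeding a load bus on a strong grid, the multi-swing critical clearing time (CCT) is at most $\eta$ times each of the lossless CCT, its energy-function estimate and its analytic estimate. Conversely, for arbitrary coupling and loading, bounded damping that exceeds a constant multiple of the conductances restores the energy bound.

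## I. Introduction

The critical clearing time (CCT) measures how long a short circuit can be tolerated before a power system falls out of step. Direct methods estimate it without simulating the post-fault system. They compare the energy at the moment of clearing with the energy of an unstable equilibrium point (UEP). In a lossless network the energy cannot increase, so the comparison gives a guarantee for all later time. Roberts, Champneys, Bell and di Bernardo [1] turned this comparison into a closed formula for the undamped classical model, and used it to study a two-machine infinite-bus (TMIB) system under varying loads.

The weak point of such estimates is that loads produce transfer conductances in the Kron-reduced network, and the resulting forces have no potential. In [1] the estimates exceed the simulated CCT at nominal load, and fall below it when the load conductances are made small. This agrees with the usual view that direct methods are safe once the conductances are small enough. We ask whether the all-time guarantee really does survive small conductances in that model.

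Earlier work leaves this question open. Narasimhamurthi [2] showed that the lossless energy function has no smooth extension to lossy networks. Chiang [3] showed that there is no general energy function for lossy systems, but that a damped system has one on compact sets when the conductances are small. Certificates for damped lossy systems have since been obtained from an extended invariance principle [4], singular perturbation [5], sums of squares [6] and matrix inequalities [7]. Recent work gives convex certificates for lossless networks [8] and reports overestimates by lossless energy functions in test systems [9]. Conductances can also destabilise the linearisation [10], [11]. To our knowledge, none of these results determines how much of the stability region remains when the linearisation is stable and the damping is small compared with the conductances.

The aim of this paper is to answer that question for weakly coupled, lightly loaded machines, with instability defined by an angle threshold below $360^\circ$. We show that the stability region need not contain a ball of any prescribed radius (Theorem 1). For a TMIB system, the multi-swing CCT can be an arbitrarily small fraction of its estimates (Theorem 3). Both statements hold however small the non-zero conductance is. They persist for damping up to a small multiple of the conductance, and this order is sharp (Theorem 4).

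The mechanism is a family of resonant motions that are not their own time reversals, on which the conductances do net work. We show that these motions are of saddle type, that they fill the well densely, and that the work keeps its sign as the amplitude grows. Chaos and Arnold diffusion are known in the lossless swing equations [12], [13], but those motions conserve energy and cannot cross an energy barrier. Drift along resonances and along hyperbolic orbits is known in other settings [14]–[16]. We use standard resonant averaging [17] and a fixed-point argument in the spirit of covering relations [18].

Section II describes the model and the class of networks. Section III constructs trajectories that gain energy, and Section IV deduces the stability results. Section V discusses their scope.

## II. Energy functions and transfer conductances

### A. Model description

There are $n\ge2$ machines and an infinite bus, labelled $0$. Put $\delta_0=0$, $\delta_{ik}=\delta_i-\delta_k$ and $\omega_i=\dot\delta_i$. The state $x=(\delta,\omega)\in\mathbb R^{2n}$ obeys

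$$
M_i\dot\omega_i=P_i-D_i\omega_i-\sum_{k=0,\,k\ne i}^n\big(B_{ik}\sin\delta_{ik}+G_{ik}\cos\delta_{ik}\big). \tag{1}
$$

The voltage magnitudes are absorbed into the symmetric coefficients $B_{ik}$ and $G_{ik}$, and $P_i=P_{\mathrm mi}-G_{ii}$ is the net power input. The model of [1] has $D_i=0$.

Define the energy $H=\frac12\sum_iM_i\omega_i^2+V(\delta)$, where

$$
V=\sum_{i=1}^n(G_{i0}\sin\delta_i-P_i\delta_i)+\sum_{0\le i<k}B_{ik}(1-\cos\delta_{ik}).
$$

Along solutions of (1),

$$
\dot H=-\sum_{1\le i<k}G_{ik}(\omega_i+\omega_k)\cos\delta_{ik}-\sum_iD_i\omega_i^2. \tag{2}
$$

Only the conductances between machines appear in (2). We measure them by $\|G\|=\max_{1\le i<k}|G_{ik}|$.

### B. Fault analysis

Fix a threshold $\Theta\in(\pi,2\pi)$. A state is *unstable* if its forward trajectory has $|\delta_{ik}|>\Theta$ at some time, for some $0\le i<k\le n$. Otherwise it is *stable*. Every unstable state violates the customary $180^\circ$ out-of-step rule. For a fault-on trajectory $x_{\rm on}(t)$, the *multi-swing CCT* is

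$$
\tau=\inf\{t\ge0:\ x_{\rm on}(t)\text{ is unstable for the post-fault system}\}.
$$

Let $x^s$ be a non-degenerate local minimum of an energy function, and let $\Omega(E)$ be the component containing $x^s$ of its sublevel set at level $E$. The closest-UEP energy $\mathcal E_c$ is the supremum of the levels for which $\Omega(E)$ is compact and contains no other critical point.

The energy function in [1] is obtained by freezing all conductance terms at their equilibrium values. The estimate $\tau_{\rm H}$ is the first time at which this function reaches $\mathcal E_c$ along $x_{\rm on}$. The analytic estimate $\tau_{\rm A}$ is the first time at which a quartic approximation in $t$ does so. The quartic is built from constant accelerations and quadratic approximations of the cosines.

### C. A class of weakly coupled networks

Fix any $M_i>0$ and $a_i>0$. Fix also numbers $b_{ik}\ge0$, for $1\le i<k\le n$, whose positive entries form a connected graph on the machines. A network (1) is *$c$-admissible* if, for some $\mu\in(0,c]$ and all machine indices,

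$$
\begin{gathered}
|P_i|\le c,\qquad |G_{i0}|\le c,\qquad |B_{i0}-a_i|\le c,\qquad |B_{ik}-\mu b_{ik}|\le c\mu,\\
0<\|G\|\le c\mu,\qquad 0\le D_i\le c\|G\|.
\end{gathered} \tag{3}
$$

There is no positive lower bound on $\|G\|$, and the signs and pattern of the conductances are arbitrary.

The *reference system* consists of the uncoupled machines $M_i\ddot\delta_i=-a_i\sin\delta_i$. Its energy is $H_0=\sum_iE_i$, where $E_i=\frac12M_i\omega_i^2+a_i(1-\cos\delta_i)$. Its *well* is

$$
\mathcal W=\{x:\ |\delta_i|<\pi\text{ and }E_i<2a_i\text{ for all }i\}.
$$

We record two observations.

**The nominal margin.** Let $a=\min_ia_i$. In the region $\max_i|\delta_i|\le\pi/2$, the only critical point of $H_0$ is its non-degenerate minimum, and $H_0\ge a$ on the boundary. On this region, both $H$ and the energy function of [1] are $O(c)$-close to $H_0$ in $C^2$, up to an additive constant. Hence

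$$
\mathcal E_c\ge a-O(c). \tag{4}
$$

If the conductances between machines are removed, then $H$ cannot increase. For small $c$, every state of this region with $H_0\le 3a/4$ is then stable.

**A symmetry.** The substitution

$$
(\delta,\omega,P,G)\mapsto(-\delta,-\omega,-P,-G) \tag{5}
$$

preserves the form of (1), admissibility, the well and instability. After relabelling the machines and applying (5) if necessary, we may assume that

$$
G_{12}=-\|G\|. \tag{6}
$$

This normalisation is in force throughout Section III.

## III. A resonant mechanism for energy gain

### A. Resonant motions of the reference system

Put $\lambda_i=\sqrt{a_i/M_i}$. The oscillations of reference machine $i$ are labelled by their frequency $\nu_i\in(0,\lambda_i)$. Write them as $\delta_i=\varphi_i(\theta_i,\nu_i)$, where $\dot\theta_i=\nu_i$ and $\theta_i=0$ at the upward crossing of $\delta_i=0$. In terms of Jacobi functions of modulus $\varkappa$,

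$$
\sin(\delta_i/2)=\varkappa\operatorname{sn}(\lambda_it),\qquad \omega_i=2\lambda_i\varkappa\operatorname{cn}(\lambda_it),\qquad \nu_i=\frac{\pi\lambda_i}{2K(\varkappa)}. \tag{7}
$$

If $I_i$ denotes the action, then $\sigma_i=-d\nu_i/dI_i>0$. As $\nu_i\to0$, we have $\varphi_i(\theta,\nu_i)\to\pi\operatorname{sgn}(\sin\theta)$.

Now $\sin\delta_i=-\dot\omega_i/\lambda_i^2$ and $\cos\delta_i=1-2\varkappa^2\operatorname{sn}^2(\lambda_it)$. The Fourier series of $\operatorname{cn}$ and $\operatorname{sn}^2$ [19, §22.11] therefore give

$$
\cos\varphi_i=\alpha_{i,0}+\sum_{m\ge1}\alpha_{i,m}\cos m\theta_i,\qquad \sin\varphi_i=\sum_{m\ge1}\beta_{i,m}\sin m\theta_i .
$$

With $z=\pi K'/(2K)$, the coefficients for $m\ge1$ are

$$
\alpha_{i,m}=\frac{4\nu_i^2}{\lambda_i^2}\,\frac{m}{\sinh mz}\quad(m\text{ even}),\qquad
\beta_{i,m}=\frac{4\nu_i^2}{\lambda_i^2}\,\frac{m}{\cosh mz}\quad(m\text{ odd}), \tag{8}
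$$

and the remaining ones vanish. The essential point is that the coefficients in (8) are positive at every amplitude.

Let $\nu^*\in\prod_i(0,\lambda_i)$ have rational ratios. Let $R$ be an $(n-1)\times n$ integer matrix whose rows form a basis of $\{h\in\mathbb Z^n:h\cdot\nu^*=0\}$. At frequencies $\nu=\rho\nu^*$, every motion of the reference system is periodic. Its orbit is determined by $\rho$ and by the resonant phases $\psi=R\theta\in\mathbb T^{n-1}$, and we call it *the orbit $(\psi,\rho)$*. Writing $\langle\cdot\rangle$ for the time average over this orbit, define

$$
U(\psi,\rho)=\sum_{1\le i<k}b_{ik}\langle\cos\delta_{ik}\rangle,\qquad
w_{ik}(\psi,\rho)=\langle(\omega_i+\omega_k)\cos\delta_{ik}\rangle .
$$

**Lemma 1.** *Let $0<\rho\nu_i^*<\lambda_i$ for all $i$.*

*(a) The point $\psi=0$ is a non-degenerate maximum of $U$.*

*(b) We have*

$$
w_{ik}(0,\rho)=\sum_{\substack{m,m'\ge1\\ m\nu_i=m'\nu_k}}m\nu_i\big(\beta_{i,m}\alpha_{k,m'}+\alpha_{i,m}\beta_{k,m'}\big)\ge0. \tag{9}
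$$

*The sum is positive if $\nu_i^*/\nu_k^*=p/q$ with $p+q$ odd.*

*(c) Suppose that $n=2$, that $\nu_1^*/\nu_2^*=p/q$ in lowest terms with $p+q$ odd, and that $R=(q,-p)$. Then $U(\psi,\rho)<U(0,\rho)$ for $0<|\psi|<\pi$.*

*Proof.* On the orbit with initial phases $\theta$,

$$
\langle\cos\delta_{ik}\rangle=\alpha_{i,0}\alpha_{k,0}+\frac12\sum_{\substack{m,m'\ge1\\ m\nu_i=m'\nu_k}}\big(\alpha_{i,m}\alpha_{k,m'}+\beta_{i,m}\beta_{k,m'}\big)\cos(m\theta_i-m'\theta_k). \tag{10}
$$

All coefficients in the sum are non-negative, so $\theta=0$ is a maximum. The second derivative of $U(R\theta,\rho)$ there, in a direction $v$, is a non-positive combination of the squares $(mv_i-m'v_k)^2$. Every pair of machines has a relation $m\nu_i=m'\nu_k$ with $m$ and $m'$ both even, and its coefficient is positive. The second derivative therefore vanishes only if $v_i/\nu_i=v_k/\nu_k$ whenever $b_{ik}>0$. By connectedness, this means $Rv=0$. This proves (a).

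Since $\langle(\omega_i-\omega_k)\cos\delta_{ik}\rangle=0$, we have

$$
w_{ik}=2\langle\omega_i\cos\delta_{ik}\rangle=2\Big\langle\cos\delta_k\,\frac{d}{dt}\sin\delta_i-\sin\delta_k\,\frac{d}{dt}\cos\delta_i\Big\rangle .
$$

Substituting the Fourier series with $\theta=\nu t$ gives (9). If $p+q$ is odd, the term with $(m,m')=(q,p)$ is positive. This proves (b).

In case (c), the relations are $(m,m')=(jq,jp)$. These numbers are never both odd, and they are both even exactly when $j$ is even. Thus $U$ is a constant plus a series in $\cos2\psi,\cos4\psi,\dots$ with positive coefficients. ∎

### B. Channels

Write $\sum'$ for a sum over all pairs of machines other than $(1,2)$. A *channel* is a vector $\nu^*$ as above, together with numbers $0<\rho_-<1<\rho_+$ satisfying $\rho_+\nu_i^*<\lambda_i$, such that:

1. $w_{12}(0,\rho)>\sum'w_{ik}(0,\rho)$ for all $\rho\in[\rho_-,\rho_+]$;
2. $\max|\delta_{12}|>\Theta$ on the orbit $(0,\rho_-)$.

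The reference energy $e(\rho)$ of the orbit $(\psi,\rho)$ is strictly decreasing in $\rho$. A trajectory that gains energy along the channel therefore moves towards $\rho_-$.

**Lemma 2.** *(a) If $n=2$, every $\nu^*$ with $\nu_1^*/\nu_2^*=p/q$ and $p+q$ odd belongs to a channel.*

*(b) For every $n\ge2$, $x\in\mathcal W$ and $\eta>0$, there is a channel whose orbit $(0,1)$ passes within $\eta$ of $x$.*

*Proof.* (a) Condition 1 holds by Lemma 1(b). Since $\nu_1^*\ne\nu_2^*$, the product $\sin(\nu_1^*t)\sin(\nu_2^*t)$ has mean zero, so it is negative at some time. At the corresponding phases, $|\delta_{12}|\to2\pi$ as $\rho\to0$. Condition 2 therefore holds for small $\rho_-$.

(b) After moving $x$ slightly, we may assume that every $E_i$ is positive. Then $x$ has frequencies $\nu^x$ and phases $\theta^x$. Choose $\hat\nu$ close to $\nu^x$ such that $\hat\nu_2,\dots,\hat\nu_n$ are rationally independent and $\hat\nu_1/\hat\nu_2=p/q$, where $p$ is odd and $q$ is a large power of two.

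The line $\{\hat\nu t\}$ is dense in the subtorus $\{q\theta_1=p\theta_2\}$, which comes within $\pi/q$ of $\theta^x$. Hence the motion with frequencies $\hat\nu$ and zero initial phases is within $\eta/2$ of $x$ at some time $t^*$. Choose $\rho_\pm$ for machines 1 and 2 as in (a), with $\rho_+\hat\nu_i<\lambda_i$ for all $i$.

Now keep $\nu_1^*=\hat\nu_1$ and $\nu_2^*=\hat\nu_2$. Let $\nu_3^*,\dots,\nu_n^*$ be rational multiples of $\nu_2^*$ that tend to $\hat\nu_3,\dots,\hat\nu_n$. This leaves $w_{12}(0,\rho)$ and condition 2 unchanged, and the state at time $t^*$ converges.

For every pair other than $(1,2)$, the ratio $\hat\nu_i/\hat\nu_k$ is irrational. The smallest $m$ occurring in (9) therefore tends to infinity. The coefficients (8) decay exponentially in $m$, uniformly on compact frequency ranges, so $\sum'w_{ik}(0,\rho)\to0$ uniformly on $[\rho_-,\rho_+]$. A sufficiently close approximation is the required channel. ∎

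### C. Slow dynamics near a channel

Fix a channel. Constants implied by $O(\cdot)$ may depend on it, but not on $c$ or on the admissible network.

For an admissible network, we use the frequencies and phases $(\nu_i,\theta_i)$ of its own uncoupled machines,

$$
M_i\ddot\delta_i=P_i-B_{i0}\sin\delta_i-G_{i0}\cos\delta_i .
$$

On a compact annulus of oscillations these coordinates depend smoothly on the coefficients. For small $c$ they are therefore defined near the channel, and they differ from the reference coordinates by $O(c)$ in $C^2$. Put

$$
\rho=\nu_1/\nu_1^*,\qquad \psi=R\theta,\qquad y=R\nu/\sqrt\mu .
$$

Choose an angle $\chi$ such that $\theta\mapsto(\chi,\psi)$ is an automorphism of $\mathbb T^n$. Then $(\chi,\rho,\psi,y)$ are coordinates. The *slow system*, in which $\rho$ is a parameter, is

$$
\frac{d\psi}{ds}=y,\qquad \frac{dy}{ds}=-A(\rho)\nabla_\psi U(\psi,\rho),\qquad A=R\operatorname{diag}(\sigma_i)R^T. \tag{11}
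$$

The matrix $A$ is positive definite.

**Lemma 3.** *Fix $L,Y>0$ and let $c$ be small. Consider a trajectory of a $c$-admissible network with $\rho(0)=\rho\in[\rho_-,\rho_+]$ and $|y(0)|\le Y$. Let $(\bar\psi,\bar y)$ solve (11) with the same initial values. Then, for $0\le s=\sqrt\mu\,t\le L$,*

$$
\nu(t)=\rho\nu^*+O(\sqrt\mu),\qquad (\psi,y)(t)=(\bar\psi,\bar y)(s)+O(\sqrt c), \tag{12}
$$

$$
\sqrt\mu\,\big[H(x(t))-H(x(0))\big]=-\int_0^s\sum_{1\le i<k}G_{ik}\,w_{ik}(\bar\psi,\rho)\,ds'+O(\sqrt c\,\|G\|). \tag{13}
$$

*The implied constants may also depend on $L$ and $Y$.*

*Proof.* By (3), the remaining force on machine $i$ is

$$
f_i=\mu\frac{\partial}{\partial\delta_i}\sum_{1\le j<k}b_{jk}\cos\delta_{jk}+O(c\mu).
$$

In action–angle variables, $\dot I_i=f_i\,\partial\delta_i/\partial\theta_i$ and $\dot\theta_i=\nu_i-f_i\,\partial\delta_i/\partial I_i$. Thus $\dot\nu=O(\mu)$. This proves the first estimate in (12) and shows that $y$ stays bounded. It also gives $\dot\theta=\rho\nu^*+O(\sqrt\mu)$.

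Let $T$ be the common period of the orbits with parameter $\rho$. Since $\mu\le c$, on any time interval of length $T$ the trajectory follows the orbit $(\psi,\rho)$ with error $O(\sqrt c)$. Here $\psi$ is evaluated at the start of the interval. Integrating $\dot\nu_i$ over the interval gives

$$
\Delta\nu=-\mu T\big[\operatorname{diag}(\sigma_i)R^T\nabla_\psi U+O(\sqrt c)\big].
$$

Also $\dot\psi=\sqrt\mu\,y+O(\mu)$. Therefore

$$
\Delta\psi=\sqrt\mu\,T\,[y+O(\sqrt c)],\qquad \Delta y=-\sqrt\mu\,T\,[A\nabla_\psi U+O(\sqrt c)].
$$

This is Euler's scheme for (11), with step $\sqrt\mu\,T$ and an error $O(\sqrt c)$ in the vector field. The discrete Gronwall inequality gives the rest of (12).

By (2), the energy change over the same interval is

$$
\Delta H=-T\sum_{1\le i<k}G_{ik}w_{ik}(\psi,\rho)+O(\sqrt c\,\|G\|),
$$

where the damping is absorbed in the error term. An incomplete final interval contributes $O(\|G\|)$. Summing and multiplying by $\sqrt\mu$ gives (13). ∎

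### D. Trajectories that follow a channel

By Lemma 1(a), we can define the positive definite matrix

$$
\Lambda(\rho)=\big(-A^{1/2}\,\nabla_\psi^2U(0,\rho)\,A^{1/2}\big)^{1/2}.
$$

In the variables

$$
\xi=A^{-1/2}y+\Lambda A^{-1/2}\psi,\qquad \zeta=A^{-1/2}y-\Lambda A^{-1/2}\psi,
$$

the linearisation of (11) at the origin is $\xi'=\Lambda\xi$, $\zeta'=-\Lambda\zeta$. The origin is thus a saddle. Choose $\gamma<1$ such that $\|e^{-\Lambda(\rho)}\|\le\gamma$ on $[\rho_-,\rho_+]$.

The local stable manifold is a graph over $\zeta$. It is tangent to $\{\xi=0\}$ and depends smoothly on $\rho$. We subtract this graph from $\xi$, so that the local stable manifold becomes exactly $\{\xi=0\}$.

Let $F_\rho$ be the time-one map of (11). Choose $r>0$ and $w_0>0$ such that the following hold whenever $\rho\in[\rho_-,\rho_+]$ and $|\xi|,|\zeta|\le r$:

- **(B1)** $|\xi\circ F_\rho-e^{\Lambda}\xi|\le\frac12(1-\gamma)|\xi|$ and $|\zeta\circ F_\rho|\le\frac12(1+\gamma)r$;
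- **(B2)** $w_{12}-\sum'|w_{ik}|\ge2w_0$ along the slow trajectory for $0\le s\le1$;
- **(B3)** $\max|\delta_{12}|>\Theta$ on the orbit $(\psi,\rho_-)$.

Property (B1) holds for small $r$ by the linearisation, because $\xi\circ F_\rho$ vanishes on $\{\xi=0\}$. The other two properties follow by continuity from the definition of a channel.

For $0<r'\le r$, let $\mathbb D$ be the closed ball of radius $r'$ in $\mathbb R^{n-1}$. Define

$$
\mathcal B=\{\chi\in\mathbb T,\ \rho\in[\rho_-,\rho_+],\ |\xi|\le r',\ |\zeta|\le r\},\qquad J=\Big[\tfrac{1+\rho_-}{2},\tfrac{1+\rho_+}{2}\Big].
$$

A *crossing* is a continuous map $\Gamma:\mathbb D\to\mathcal B$ such that $\rho\circ\Gamma$ takes values in $J$ and $\xi(\Gamma(v))=v$ for $|v|=r'$.

**Lemma 4.** *For each $r'\in(0,r]$ there are $c,C>0$ with the following property. In every $c$-admissible network satisfying (6), every crossing contains a point whose trajectory has $|\delta_{12}|>\Theta$ at some time in $[\mu^{-1/2},\,C/\|G\|]$.*

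*Proof.* Let $\Pi$ be the time-$\mu^{-1/2}$ map of (1), and put $Q(x)=\xi(\Pi x)-e^{\Lambda(\rho(x))}\xi(x)$. For small $c$, Lemma 3 together with (B1), (B2) and (6) shows that every $x\in\mathcal B$ satisfies

$$
|Q(x)|\le(1-\gamma)r',\qquad |\zeta(\Pi x)|\le r,\qquad H(\Pi x)-H(x)\ge\frac{w_0\|G\|}{\sqrt\mu}. \tag{14}
$$

Moreover, $\rho(\Pi x)=\rho(x)+O(\sqrt\mu)$, and $H=e(\rho)+O(\sqrt c)$ on $\mathcal B\cup\Pi\mathcal B$. Put

$$
N=\left\lceil\frac{(e(\rho_-)-e(\rho_+)+1)\sqrt\mu}{w_0\|G\|}\right\rceil .
$$

Since $\|G\|\le\sqrt\mu$, we have $N/\sqrt\mu=O(1/\|G\|)$.

Given $(v,\xi_0,\dots,\xi_{N-1})\in\mathbb D^{N+1}$, set $\xi_N=0$ and define points $x_0,\dots,x_N$ in the coordinates $(\chi,\rho,\xi,\zeta)$ as follows. The point $x_0$ is $\Gamma(v)$ with $\xi$ replaced by $\xi_0$. The point $x_{j+1}$ is $\Pi x_j$ with $\xi$ replaced by $\xi_{j+1}$ and with $\rho$ replaced by the nearest point of $[\rho_-,\rho_+]$. By (14), all these points lie in $\mathcal B$, and they depend continuously on the data.

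Let $\operatorname{pr}$ be the nearest-point projection onto $\mathbb D$. Consider the map

$$
v\mapsto\operatorname{pr}\big(v-\xi(\Gamma(v))+\xi_0\big),\qquad
\xi_j\mapsto e^{-\Lambda(\rho(x_j))}\big(\xi_{j+1}-Q(x_j)\big).
$$

The last expression has norm at most $\gamma(2-\gamma)r'\le r'$. The map therefore sends $\mathbb D^{N+1}$ into itself, and Brouwer's theorem gives a fixed point.

At the fixed point, $\xi(\Gamma(v))=\xi_0$. This is immediate if $v$ is interior. If $|v|=r'$, then $\xi(\Gamma(v))=v$, and the fixed-point equation gives $v=\xi_0$. Thus $x_0=\Gamma(v)$. The other equations say that $\xi(\Pi x_j)=\xi_{j+1}$. Consequently $x_{j+1}=\Pi x_j$ whenever $\rho(\Pi x_j)\in[\rho_-,\rho_+]$.

This cannot hold for every $j<N$, because the energy gain in (14) would exceed the range of $H$ on $\mathcal B$. Let $j$ be the first index at which it fails. Then $x_j=\Pi^jx_0$ and $H(\Pi x_j)>H(x_0)$.

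Since $e$ is strictly decreasing and $\rho(x_0)\in J$, the case $\rho(\Pi x_j)>\rho_+$ is impossible for small $c$. Hence $\rho(x_j)=\rho_-+O(\sqrt\mu)$, and in particular $j\ge1$. For one period after $x_j$, the trajectory follows the orbit $(\psi(x_j),\rho_-)$ with error $O(\sqrt c)$. By (B3) and compactness, it has $|\delta_{12}|>\Theta$ during that period when $c$ is small. ∎

## IV. Parametric stability results

### A. The stability region

**Theorem 1.** *Fix $n\ge2$, $\Theta\in(\pi,2\pi)$ and the data $M_i,a_i,b_{ik}$ of Section II-C. For every $\eta>0$ there are $c,C>0$ such that the following holds for every $c$-admissible network. Each open ball of radius $\eta$ centred in $\mathcal W$ contains a non-empty open set of unstable states, which exceed the threshold within time $C/\|G\|$.*

*Proof.* There are finitely many relabellings, so we may assume (6). The well is bounded, so it has a finite $\eta/3$-net. It is enough to find a suitable state within $2\eta/3$ of each point $x$ of the net.

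By Lemma 2(b), choose a channel whose orbit $(0,1)$, started at $\theta=0$, is within $\eta/3$ of $x$ at a time $t^*\ge0$. Consider the crossing

$$
\Gamma(v)=(\chi=0,\ \rho=1,\ \xi=v,\ \zeta=0).
$$

It lies within $O(r'+\sqrt c)$ of the starting point of that orbit. The vector field (1) differs from the reference field by $O(c)$ on bounded sets. If we choose first $r'$ and then $c$ small, every trajectory from the crossing is within $2\eta/3$ of $x$ at time $t^*$.

Reduce $c$ so that Lemma 4 applies and $\mu^{-1/2}>t^*$. One of these trajectories then exceeds the threshold after time $t^*$ and by time $C/\|G\|$. Its state at time $t^*$ is the required one. Exceeding the threshold at a given time is an open condition. ∎

A valid stability certificate can contain only stable states. Under the hypotheses of Theorem 1, therefore, no Lyapunov function, barrier function or invariant set certifies a ball of radius $\eta$ about the operating point. In contrast, the margin (4) does not shrink with $\eta$. The time bound has the optimal order for states near the operating point, because (2) gives $\dot H\le O(\|G\|)$ on bounded sets.

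Small-signal analysis need not detect this failure. If the $\lambda_i$ are distinct and $c$ is small, the inertia-normalised stiffness matrix is a real $O(c)$ perturbation of $\operatorname{diag}(\lambda_i^2)$, so its eigenvalues are real and positive. With $D_i=dM_i$ and $d>0$, the operating point is then exponentially stable.

### B. The critical clearing time of a TMIB system

Density alone does not show that a given fault trajectory meets the unstable set. For two machines, a crossing argument shows that it does.

**Theorem 2.** *Let $n=2$. Let $u\in\mathbb R^2$ have non-zero entries with $|u_1|\ne|u_2|$, and let $0<\ell_1<\ell_2<\pi/\max_i|u_i|$. There is $c>0$ such that, in every $c$-admissible network, every continuous path satisfying*

$$
|x(\ell)-(\ell u,0)|\le c\qquad(\ell_1\le\ell\le\ell_2)
$$

*contains an unstable state.*

*Proof.* The symmetry (5) replaces $u$ by $-u$, so we may assume (6).

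*Choice of channel.* By (7), the reference frequencies at $(\ell u,0)$ are

$$
\nu_i(\ell)=\frac{\pi\lambda_i}{2K(\sin(\ell|u_i|/2))}.
$$

Their ratio is analytic on $(0,\pi/\max_i|u_i|)$. It is not constant, because exactly one frequency tends to zero at the right endpoint. Reduced fractions $p/q$ with $p+q$ odd are dense. We can therefore choose $\ell^*\in(\ell_1,\ell_2)$ at which the ratio equals such a fraction and has non-zero derivative.

Take the channel of Lemma 2(a) with $\nu^*=\nu(\ell^*)$ and $R=(q,-p)$. On the segment $(\ell u,0)$ both machines are at turning points, so $\theta_i=\pm\pi/2$. Since $p+q$ is odd, $\psi$ has the constant value $\psi^*=\pm\pi/2$ modulo $2\pi$.

*The separatrix.* The slow system conserves $\frac12y^2+AU$. By Lemma 1(c), the stable manifold of its origin contains the graph

$$
y=y_*(\psi,\rho)=-\operatorname{sgn}(\psi)\sqrt{2A\,\big(U(0,\rho)-U(\psi,\rho)\big)},\qquad0<|\psi|<\pi .
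$$

Consider the compact part on which $|\psi-\psi^*|\le1$ and $\rho\in J$. For a large integer $L$, the map $F_\rho^L$ sends it into $\{\xi=0,\ |\zeta|<r/2\}$. As $F_\rho^L$ is a diffeomorphism, the $y$-derivative of $\xi\circ F_\rho^L$ is non-zero along this part of the graph. By connectedness it has constant sign.

For small $h>0$, the slab

$$
|\psi-\psi^*|\le1,\qquad\rho\in J,\qquad|y-y_*|\le h
$$

is therefore mapped into $\{|\xi|,|\zeta|<r/2\}$. For some $r'\in(0,r]$, one of the faces $y=y_*\pm h$ is mapped into $\{\xi\ge2r'\}$ and the other into $\{\xi\le-2r'\}$.

*The crossing.* Choose a closed interval about $\ell^*$ so short that, on the segment, $\rho$ stays in the interior of $J$ and $R\nu$ has opposite signs at the two ends. For small $c$, the path $x(\ell)$ has the same properties with margins independent of $c$, and it has $\psi=\psi^*+O(c)$.

At the ends of the interval, $y=R\nu/\sqrt\mu$ has opposite signs and tends to infinity in size as $c\to0$. A sub-path therefore crosses the slab from one face to the other. By Lemma 3, its image under the time-$L/\sqrt\mu$ map of (1) has $\rho\in J$ and $|\zeta|\le r$, and joins $\{\xi\le-r'\}$ to $\{\xi\ge r'\}$. A suitably parametrised piece of this image is a crossing. Lemma 4 completes the proof. ∎

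We apply this to a specific network and fault. Two machines are connected to a load bus through lossless lines of susceptance $a_1$ and $a_2$. The load has conductance $g$, and its bus is tied to the infinite bus through a susceptance $a_0$. All source voltages have unit magnitude. With $S=a_0+a_1+a_2$, Kron reduction gives

$$
B_{ik}=\frac{a_ia_kS}{g^2+S^2}\quad(i\ne k),\qquad G_{ik}=\frac{a_ia_kg}{g^2+S^2}. \tag{15}
$$

The mechanical powers are $P_{\mathrm mi}=\kappa M_iu_i$, where $\kappa>0$ is the loading level. The system starts at its equilibrium $x^s$ near the origin. A solid three-phase fault occurs at the load bus, and the original network is restored on clearing. During the fault the electrical outputs vanish, so

$$
M_i\ddot\delta_i=\kappa M_iu_i-D_i\dot\delta_i. \tag{16}
$$

Let $\tau_0$ denote the multi-swing CCT of the same system with $g=0$.

**Theorem 3.** *Fix $\Theta\in(\pi,2\pi)$ and positive $M_i,a_i,u_i$ $(i=1,2)$ with $u_1\ne u_2$. For every $\eta\in(0,1)$ there is $c'>0$ such that, if*

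$$
a_0\ge1/c',\qquad0<\kappa\le c',\qquad0<g\le c'a_0,\qquad0\le D_i\le c'\min\{G_{12},\sqrt\kappa\},
$$

*then*

$$
\tau\le\eta\,\min\{\tau_0,\ \tau_{\rm H},\ \tau_{\rm A}\}.
$$

*Proof.* Put $\mu=S/(g^2+S^2)$ and $b_{12}=a_1a_2$. By (15),

$$
B_{12}=\mu b_{12},\qquad G_{12}=(g/S)B_{12}>0,\qquad B_{i0}=a_i+O(c'),
$$

while $\mu$, $G_{i0}$ and $P_i$ are $O(c')$. The network is thus $O(c')$-admissible, and $x^s=O(c')$ by the implicit function theorem.

Put $\ell=\kappa t^2/2$. For bounded $\ell$ we have $D_it=O(c')$, so (16) gives

$$
x_{\rm on}(t)=(\ell u,0)+O(\sqrt{c'}). \tag{17}
$$

Let $a=\min\{a_1,a_2\}$. Define $\ell_0>0$ by $\sum_{i=1}^2a_i(\ell_0u_i)^2=a$, and put $t_0=\sqrt{2\ell_0/\kappa}$. Then $\ell_0u_i\le1$. For $t\le t_0$ and small $c'$, the fault trajectory satisfies $\max_i|\delta_i|<\pi/2$ and $H_0\le a/2+o(1)$. By (4) and the observation following it, $\tau_0\ge t_0$ and $\tau_{\rm H}\ge t_0$.

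The quartic defining $\tau_{\rm A}$ equals $\frac12\sum_ia_i(\ell u_i)^2+O(c')$ for $t\le t_0$. Indeed, each of its other terms contains a conductance, a pre-fault angle or $B_{12}$ as a factor. It is therefore at most $a/2+o(1)$, and (4) gives $\tau_{\rm A}\ge t_0$.

Finally, apply Theorem 2 to the path (17) on $[\eta^2\ell_0/2,\ \eta^2\ell_0]$. For small $c'$ it yields an unstable clearing time no larger than $\eta t_0$. ∎

In particular, set $D_i=0$ and fix $a_0$ and $\kappa$ as in Theorem 3. Then $\tau\ge t_0$ at $g=0$, whereas $\tau\le\eta t_0$ for every $g\in(0,c'a_0]$. The multi-swing CCT is discontinuous at the lossless network.

### C. The damping that restores the energy bound

The last result needs neither weak coupling nor light loading. It is a quantitative form of the small-conductance principle of [3], proved with the standard cross-term modification of the energy.

**Theorem 4.** *Fix any $M_i>0$, $P_i$, $B_{ik}$ and $G_{i0}$ for which $H$ has a non-degenerate local minimum $x^s$. Define $\Omega$ and $\mathcal E_c$ using $H$, and let $H(x^s)<E<E'<\mathcal E_c$. There is $C>0$ such that, if $C\|G\|\le D_i\le1$ for all $i$, every trajectory starting in $\Omega(E)$ remains in $\Omega(E')$.*

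*Proof.* The shell $\Omega(E')\cap\{H\ge E\}$ is compact and contains no critical point of $H$. Hence $|\omega|^2+|\nabla V|^2$ has a positive lower bound on it.

Let $M$ and $D$ be the diagonal inertia and damping matrices, let $d=\min_iD_i$, and put $W=H+\varepsilon d\,\omega^T\nabla V$ with $0<\varepsilon\le1$. On the shell,

$$
\dot W=-\omega^TD\omega+\varepsilon d\big[\omega^T\nabla^2V\,\omega-\nabla V^TM^{-1}\nabla V-\nabla V^TM^{-1}D\omega\big]+O(\|G\|).
$$

We have

$$
|\nabla V^TM^{-1}D\omega|\le\tfrac12\nabla V^TM^{-1}\nabla V+\tfrac12\omega^TDM^{-1}D\omega .
$$

Also $d|\omega|^2\le\omega^TD\omega$ and $D_i^2\le D_i$. We can therefore fix $\varepsilon$, independently of $D$ and of the conductances between machines, so that

$$
\dot W\le-\tfrac12\omega^TD\omega-\tfrac12\varepsilon d\,\nabla V^TM^{-1}\nabla V+C_1\|G\|\le-c_1d+C_1\|G\|
$$

for some $c_1,C_1>0$, and so that $|W-H|<(E'-E)/2$ on the shell.

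With $C=C_1/c_1$, the function $W$ does not increase in the shell. A passage through the shell from $H=E$ to $H=E'$ would increase it. No such passage can occur. ∎

## V. Discussion

For the networks considered here, a transfer conductance is small only in relation to the damping. Damping above a large multiple of $\|G\|$ preserves the energy bound. Damping below a small multiple of $\|G\|$ allows unstable states to approach every point of the well, however small $\|G\|$ is. In the second regime a better energy function cannot help, because the region that one would like to certify contains unstable states. Setting the damping to zero and treating the conductances as negligible are therefore incompatible simplifications when an all-time guarantee is required.

The results have several limits. They concern multi-swing stability over times of order $1/\|G\|$, and they do not imply a collapse of the first-swing CCT simulated in [1]. The trajectories reach any prescribed separation below $360^\circ$, but we have not proved that the angles grow without bound. The constants are not explicit. The unstable clearing times form an open set, but we give no lower bound on its size. Since the channels are of saddle type, we expect the windows to be very thin and easily missed by bisection.

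Weak coupling is used to obtain the slow system, and light loading to inherit the signs in (8). It remains open how much of the conclusion survives at the couplings and loadings of standard test networks. The proof suggests a concrete test: continue the periodic orbits of the lossless network that are not their own time reversals, and compare the work done on them by the conductances with the energy removed by damping.
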